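# Transfer learning without spectral conditions for tensor graphical and other Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for transfer learning in Gaussian graphical models (GGMs) restrict the spectra or norms of the covariance matrices, which excludes the strong dependence typical of tensor data. We show that the statistical benefit of transfer needs no such restriction and is governed by a count of parameters. Suppose that the auxiliary covariances are rational functions of $a$ parameters, and that the target is obtained from them by linear maps that are rational in $b$ parameters. From $N$ auxiliary and $n\ge1$ target observations, the target covariance can be estimated with squared error of order $a/N+b/n$ times one logarithm, in an affine-invariant loss built from the divergence matrix. The parameters range over arbitrary sets and may far outnumber the observations. For sparse tensor GGMs this gives the minimax rate, with an upper bound free of eigenvalue, irrepresentability and balanced-dimension conditions. The main step uses the polynomial method to locate the directions in which a pilot estimate understates the variance.

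## 1 Introduction

Multi-site imaging studies produce a few very large tensors at each site. A tensor GGM describes such data by one sparse precision matrix per mode (Zhou, 2014; Lyu et al., 2020), and transfer learning aims to estimate these matrices at a small site with help from the others. The data are often strongly dependent. Even a random walk in time has a condition number that diverges with the length of the scan, although its graph is a chain.

Transfer learning for GGMs was introduced by Li et al. (2023), who measured similarity by a divergence matrix, and was developed further by Zhao et al. (2024). Both works bound eigenvalues or matrix norms. Ren et al. (2022) treated tensor GGMs. Their theory requires bounded eigenvalues and $\ell_1$-norms, irrepresentability, comparable mode dimensions, and a target sample that is already large enough for consistent estimation. These results do not tell us whether such conditions are needed for transfer to help.

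Some results without spectral conditions are known for a single domain. Franks et al. (2021) and He and Cheng (2026) analyze the tensor normal maximum likelihood estimator, which uses no sparsity and needs enough data to estimate every factor as a dense matrix. Devroye et al. (2020) learn GGMs in total variation, which is informative only when observations outnumber parameters. For tensor data the reverse is the rule, since the information comes from replication inside each observation. Dagan et al. (2021) study that regime for Ising models with bounded interactions.

In this paper we prove that parameter counting controls the error of transfer in every rationally parametrized Gaussian covariance model. There are three contributions. First, any such model can be estimated from one observation with no condition on its spectrum (Theorem 1). Second, the auxiliary parameters are paid for by the auxiliary sample alone (Theorem 2). This is the main result, and it does not follow by applying the first one twice. When parameters outnumber observations, a pilot estimate can understate the variance by an arbitrary factor in some unknown directions, and one such direction can swamp a target observation. Third, we obtain the transfer rate for tensor GGMs with site-specific distortions and an unknown informative set, together with a lower bound (Theorems 3 and 4). The results concern what is statistically possible: the estimators are not computationally efficient.

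Several ingredients come from elsewhere. The form $a/N+b/n$ goes back to the asymptotic analysis of regular models by Baxter (1997). Our min-max estimator follows the template of Baraud et al. (2017), with a different test because the coordinates are dependent. The use of sign patterns to measure complexity follows Goldberg and Jerrum (1995). The idea of finding a tangent space from a vanishing polynomial comes from the joints and Kakeya problems (Guth and Katz, 2010; Guth, 2010). The weights adapt the progressive mixtures of Yang and Barron (1999) and the exponential weighting of Leung and Barron (2006).

Section 2 gives notation and background. Section 3 constructs the estimators, Section 4 states their properties, and Section 5 is a discussion. All proofs are in the Supporting Information.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order and $\oplus$ for the direct sum. Let $[K]=\{1,\dots,K\}$. For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and put
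$$\operatorname{cost}(v,V)=\operatorname{dist}^2(v,V)+\dim V .$$
The letters $C$ and $c$ denote positive absolute constants. All Gaussian vectors are centered, and estimators may be randomized.

### 2.2 Tensor GGMs and rational models

In a tensor GGM, the vectorization of a $p_1\times\dots\times p_M$ tensor is Gaussian with precision matrix $\Omega=\Omega_M\otimes\dots\otimes\Omega_1$. The support of $\Omega_m$ is the graph of mode $m$. We take $p_m\ge2$ and write $p=\prod_m p_m$ and $\bar p=\max_m p_m$.

For integers $a,d\ge1$, call a set of $D\times D$ matrices **$(a,d)$-rational** if it is contained in
$$\{F(\theta)/f(\theta):\theta\in\mathbb R^a,\ f(\theta)\ne0\},$$
where $f$ and the entries of $F$ are real polynomials of degree at most $d$. Nothing is assumed about their coefficients.

Multiplication by fixed matrices preserves $(a,d)$, and inversion multiplies the degree by at most $D$. Sums, products, Kronecker products and direct sums add the degrees.

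Unknown supports are also covered. Let $J(z)$ be the Lagrange interpolant whose values at $z=1,\dots,q^2$ are the $q\times q$ coordinate matrices. Every $q\times q$ matrix with at most $s$ nonzero entries has the form $\sum_{i\le s}v_iJ(z_i)$, so these matrices form a $(2s,q^2)$-rational set. Sparse tensor GGMs, Kronecker sums, factor models and linear structural equation models are therefore rational, with degree polynomial in the dimension.

## 3 Proposed method

### 3.1 A bounded divergence matrix

For positive definite $\Sigma$ and $\Sigma'$, let $\Delta=\Sigma^{-1}\Sigma'-I$ be the divergence matrix and let $\lambda_i$ be the eigenvalues of $I+\Delta$. Our loss is
$$\rho^2(\Sigma,\Sigma')=\operatorname{tr}\big[\{\Delta(\Delta+2I)^{-1}\}^2\big]=\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2 .$$
If all $\lambda_i$ lie in $[1/2,2]$, as happens when $\rho\le1/3$, then $\rho^2$ is equivalent to the Kullback–Leibler (KL) divergence. In general it charges at most one unit per direction. We write $\Sigma'\approx_\eta\Sigma$ if $\Sigma/2\preceq\Sigma'\preceq2\Sigma$ and $\rho(\Sigma,\Sigma')\le\eta$.

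**Lemma 1.**

(a) *The loss $\rho^2$ is symmetric, invariant under a common congruence or inversion, additive over direct sums, and at most $\operatorname{rank}(\Sigma-\Sigma')$.*

(b) $\rho^2(\Sigma,\Sigma'')\le4\rho^2(\Sigma,\Sigma')+4\rho^2(\Sigma',\Sigma'')$.

(c) *For Kronecker products, $p_m^{-1}\inf_{\alpha>0}\rho^2(\Omega_m,\alpha\Omega_m')\le p^{-1}\rho^2(\Omega,\Omega')$ for each $m$.*

(d) *We have $\|\Omega-\Omega'\|_F\le\|\Omega+\Omega'\|\,\rho(\Omega,\Omega')$. If $\Omega$ and $\Omega'$ have at most $\bar s$ nonzero entries per column, their rescalings $R,R'$ to unit diagonal satisfy $\|R-R'\|_F\le5\bar s\,\rho(\Omega,\Omega')$.*

Thus $\rho$ controls the usual Frobenius error under the usual conditions, and it controls partial correlations without them.

**Remark 1.** Some truncation of the loss is unavoidable. In $\mathbb R^2$, let $\Sigma=vv^\top+\epsilon(I-vv^\top)$ with $v$ uniform on the circle. One observation has a rotation-invariant law with squared length $Z_1^2+\epsilon Z_2^2$, and this law converges in total variation as $\epsilon\to0$. Hence $\det\Sigma=\epsilon$ cannot be distinguished from $\det\Sigma=\epsilon^2$. No estimator has uniformly bounded KL or Fisher–Rao loss, even in this three-parameter model.

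### 3.2 Estimation from one observation

Independent observations can be stacked, so it suffices to consider one vector $X\in\mathbb R^D$. Define
$$\Psi(\Sigma,\Sigma')=2X^\top H X-\operatorname{tr}\{H(\Sigma+\Sigma')\},\qquad H=(\Sigma+\Sigma')^{-1}(\Sigma'-\Sigma)(\Sigma+\Sigma')^{-1}.$$
This is the derivative of the log-likelihood at the midpoint of the segment from $\Sigma$ to $\Sigma'$. It changes sign when the arguments are exchanged.

Let $\{\mathcal M_j\}$ be countably many sets of positive definite matrices, with $\mathcal M_j$ being $(a_j,d_j)$-rational. Choose weights with $\sum_je^{-w_j}\le1$ and put $\operatorname{pen}_j=a_j\log(2d_jD)+w_j$. The estimator $\widehat\Sigma$ minimizes, to within 1,
$$\Upsilon(j,\Sigma)=\sup_{j',\,\Sigma'\in\mathcal M_{j'}}\{\Psi(\Sigma,\Sigma')-C_0\operatorname{pen}_{j'}\}+C_0\operatorname{pen}_j \tag{1}$$
over $j$ and $\Sigma\in\mathcal M_j$, where $C_0$ is a large absolute constant. For measurability, each model is replaced by a countable dense subset.

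### 3.3 Transfer estimation

We now observe a target vector $X\in\mathbb R^D$ and auxiliary vectors $Y_t^{(i)}\in\mathbb R^D$, where $t\in[T]$ and $i\in[3]$ indexes three folds. In applications each vector stacks $n$ observations, so that $T\asymp N/n$. We are given an $(a,d)$-rational set $\mathcal M$ of positive definite matrices $\Sigma_1\oplus\dots\oplus\Sigma_T$, and a $(b,d)$-rational set $\mathcal G$ of invertible $D\times D$ matrices.

The next lemma turns an arbitrary understatement of variance into a polynomial one, using a single observation.

**Lemma 2.** *Let $\mathcal M$ be any $(r,d)$-rational set of positive definite $D\times D$ matrices, and let $\delta\in(0,1)$. There is a rule assigning to each $y\in\mathbb R^D$ a subspace $U(y)$ of dimension at most $4r$, with the following property. If $A\in\mathcal M$ has at most $r$ eigenvalues above 2, and $Y$ is Gaussian with $A/2\preceq\operatorname{Cov}(Y)\preceq2A$, then with probability at least $1-\delta$,*
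$$\operatorname{tr}\{(I-P_{U(Y)})A\}\le(2dD/\delta)^{C_1},$$
*where $C_1$ is an absolute constant.*

Fix $\delta$ and put $L=(2dDT/\delta)^{C_1}$. Steps 2 and 3 below are run for every $r\in\{a,\dots,a+DT\}$.

*Step 1. Initialization.* Apply (1) with the model $\mathcal M$ to the stacked first fold, obtaining $\oplus_t\widehat\Sigma_t$. Put $y_t^{(i)}=\widehat\Sigma_t^{-1/2}Y_t^{(i)}$, and let $\mathcal M'$ be the image of $\mathcal M$ under the corresponding congruence.

*Step 2. Removal of unbounded directions.* Apply Lemma 2 in dimension $DT$ to $\mathcal M'$ and the stacked $y_t^{(2)}$, obtaining $U$. Let $U_t$ be spanned by the eigenvectors of the $t$-th diagonal block of $P_U$ with eigenvalues above $1/2$. Put $Q_t=I-P_{U_t}$.

*Step 3. Lists of remaining directions.* Consider the matrices $\oplus_tQ_tA_t'Q_t$ that have $\oplus_tA_t'\in\mathcal M'$ and trace at most $2L$. Let $\mathcal N$ be a smallest Frobenius 1-net of this set, together with the zero matrix. For $j\in\mathcal N$, let $V_{jt}$ be spanned by the eigenvectors of its $t$-th block with eigenvalues above 3. For each $t$, draw $j_{t1},j_{t2},\dots$ independently from the distribution $\pi_t$ in (3) below, computed with $z_i=Q_iy_i^{(3)}$. Put $W_{tl}=U_t+V_{j_{tl}t}$.

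*Step 4. Target estimation.* Apply (1) to $X$ with the models
$$\big\{G\widehat\Sigma_t^{1/2}(I+\Lambda P_{W_{tl}+W_{tl'}})\widehat\Sigma_t^{1/2}G^\top:\ G\in\mathcal G,\ \Lambda\ge0\big\}, \tag{2}$$
indexed by $(r,t,l,l')$ and given the weights $\log\{T(DT+1)\}+2\log(4ll')$.

Each model in (2) has only $b+1$ parameters.

### 3.4 Construction of weights

Given vectors $z_1,\dots,z_T$ and subspaces $V_{jt}$, with $j$ in a finite set $\mathcal N$, define
$$\pi_t(j)\propto\exp\Big[-\frac1{64}\sum_{i<t}\{\operatorname{dist}^2(z_i,V_{ji})+7\dim V_{ji}\}\Big]. \tag{3}$$
These weights need not concentrate near the truth. We need only that a short list drawn from them contains a subspace that fits the next observation.

**Lemma 3.** *Let $z_t=\mu_t+\xi_t$, where all the $\mu_t$ and $\xi_t$ are independent Gaussian vectors and $\operatorname{Cov}(\xi_t)\preceq4I$. For independent draws $j_{t1},j_{t2},\dots$ from $\pi_t$,*
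$$\sum_{t=1}^T\mathbb E\min_{l\ge1}\{\operatorname{cost}(\mu_t,V_{j_{tl}t})+\log l\}\le C\Big\{T+\log|\mathcal N|+\min_j\sum_{t=1}^T\mathbb E\operatorname{cost}(\mu_t,V_{jt})\Big\}.$$

## 4 Statistical properties

We first state the oracle inequality for (1).

**Theorem 1.** *Let $X=\Xi(Z+e)$, where $\Xi$ is a fixed square matrix with $\Sigma=\Xi\Xi^\top\in\mathcal M_j$, $Z\sim N(0,I_D)$, and $e$ is any random vector, possibly dependent on $Z$. For every $u>0$, with probability at least $1-3\exp(-u)$,*
$$\rho^2(\Sigma,\widehat\Sigma)\le C\{a_j\log(2d_jD)+w_j+\|e\|^2+u\}.$$

For $n$ independent observations, take the model $\{I_n\otimes\Sigma\}$ and divide by $n$. The vector $e$ allows misspecification. If $X$ is Gaussian with $\operatorname{Cov}(X)\approx_\eta\Sigma$, then
$$X=\Sigma^{1/2}(Z+e),\qquad \mathbb E\|e\|^2\le9\eta^2,\qquad \mathbb P(\|e\|>3\eta+\sqrt{2u})\le\exp(-u). \tag{4}$$
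To see this, take $e=(B^{1/2}-I)Z$ with $B=\Sigma^{-1/2}\operatorname{Cov}(X)\Sigma^{-1/2}$. Then use Gaussian concentration and the inequality $|\sqrt\lambda-1|\le3|\lambda-1|/(\lambda+1)$ for $\lambda\le2$.

### 4.1 All auxiliary domains are informative

**Condition 1.** The vectors $X$ and $Y_t^{(i)}$ are independent and Gaussian. For some $\oplus_t\Sigma_t\in\mathcal M$, some $G_1,\dots,G_T\in\mathcal G$ and some $\eta\ge0$,
$$\operatorname{Cov}(Y_t^{(i)})\approx_\eta\Sigma_t\quad\text{and}\quad\operatorname{Cov}(X)\approx_\eta G_t\Sigma_tG_t^\top\qquad\text{for all }t,i.$$

This condition compares covariances with one another and places no bound on any of them.

**Theorem 2.** *Under Condition 1, the estimator of Section 3.3 satisfies, with probability at least $1-C\delta$,*
$$\rho^2\{\operatorname{Cov}(X),\widehat\Sigma\}\le\frac C\delta\Big\{\Big(\frac aT+b\Big)\log\frac{2dDT}\delta+\eta^2\Big\}.$$
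*The bound persists, with $Cw$ added, if Step 4 uses a larger collection of models, chosen independently of $X$, in which the weights of the models (2) are increased by $w$.*

When each vector stacks $n$ observations, dividing by $n$ gives the rate $a/N+b/n$ times one logarithm. The estimator does not use $\eta$.

### 4.2 Tensor GGMs with an unknown informative set

Let domain 0 be the target, with $n\ge1$ observations, and let domain $k\in[K]$ have $n_k$ observations. The domains are independent, and $n_+$ denotes the total sample size.

**Condition 2.** There is a set $\mathcal A\subseteq[K]$, possibly empty, with $n_k\ge3n$ for $k\in\mathcal A$. For $k\in\mathcal A\cup\{0\}$, the observations of domain $k$ are independent Gaussian vectors with precision matrix
$$\Omega^{(k)}\approx_{h\sqrt p}\ \bigotimes_m B_m^{(k)\top}\Theta_mB_m^{(k)} .$$
The $\Theta_m$ are positive definite, with at most $s$ nonzero entries in total. The $B_m^{(k)}$ are invertible, and for each $k$ the matrices $B_m^{(k)}-I$ have at most $s'$ nonzero entries in total.

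The $\Theta_m$ are the shared networks, and the $B_m^{(k)}$ are site effects of arbitrary magnitude. The tolerance $h$ allows further small differences, including departures from separability. Domains outside $\mathcal A$ may have any distribution.

**Theorem 3.** *Let $\mathcal C$ be any set of positive definite matrices known to contain $\Omega=\Omega^{(0)}$, and let $\delta\in(0,1)$. There is an estimator $\widehat\Omega\in\mathcal C$ with the following property. For every $(\mathcal A,s,s',h)$ satisfying Condition 2, with probability at least $1-C\delta$,*
$$\frac1p\rho^2(\Omega,\widehat\Omega)\le\varepsilon:=\frac C\delta\Big\{\frac{s\ell}{(N_{\mathcal A}+n)p}+\frac{(s'+1)\ell+\log\binom K{|\mathcal A|}}{np}+h^2\Big\},$$
*where $N_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $\ell=\log(pn_+/\delta)$.*

The constant does not depend on $M$ or $K$. Taking $\mathcal A=\emptyset$ shows that the same estimator always attains the target-only bound.

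**Remark 2.** Let $\mathcal C$ consist of the Kronecker products whose factors have at most $\bar s$ nonzero entries per column. By Lemma 1(c,d), the partial correlation matrices satisfy $\|\widehat R_m-R_m\|_F^2\le25\bar s^2p_m\varepsilon$ in every mode. If all nonzero partial correlations have magnitude at least $\theta$, thresholding at $\theta/2$ misclassifies at most $100\bar s^2p_m\varepsilon/\theta^2$ entries.

**Remark 3.** Ren et al. (2022) take $M$ fixed, assume bounded spectra, and bound the row and column $\ell_1$-norms of $\Delta_m^{(k)}=\Omega_m\Sigma_m^{(k)}-I$ by a small $h_0$. Their similarity class satisfies the approximation in Condition 2 with $s'=0$ and $h=O(h_0)$.

It also does so in a second way. We have $\Omega_m^{(k)}=B^\top\Omega_mB$ for $B=(I+\Delta_m^{(k)\top})^{-1/2}$, and the power series shows that $B-I$ has row and column $\ell_1$-norms $O(h_0)$. Deleting its entries below $\tau$ gives $s'=O(\bar ph_0/\tau)$ and $h^2=O(h_0\tau)$.

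With $\tau^2=\bar p\ell/(np)$, Theorem 3 therefore gives the rate
$$\frac{\bar s\bar p\ell}{(N_{\mathcal A}+n)p}+\min(h_0\tau,h_0^2)+\frac{\ell+\log\binom K{|\mathcal A|}}{np}.$$
The first two terms are their Frobenius rate, with $\ell$ in place of $\log\bar p$.

**Theorem 4.** *Take $\mathcal A=[K]$, $N=N_{\mathcal A}$, $h=0$ and $\bar p\ge C$. Suppose that $2\sum_mp_m\le s\le\bar p^{3/2}$ and $1\le s'\le\bar p^{3/2}$, and that*
$$(s/\bar p+\log\bar p)^2\log\bar p\le(N+n)p/\bar p,\qquad(s'/\bar p+\log\bar p)^2\log\bar p\le np/\bar p .$$
*For every estimator there are tensor GGMs satisfying Condition 2 under which, with probability at least $1/2$,*
$$\frac1p\rho^2(\Omega,\widehat\Omega)\ge c\Big\{\frac s{(N+n)p}+\frac{s'}{np}\Big\}\log\bar p .$$

Theorems 3 and 4 match when $\log(pn_+)=O(\log\bar p)$. The lower bound uses only well-conditioned matrices. In this range, therefore, allowing arbitrary spectra changes the minimax rate by at most a constant factor.

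## 5 Discussion

In rational Gaussian models linked by linear maps, each parameter is paid for by the sample that carries it, whatever the conditioning. Neither sparsity nor separability is used in Theorem 2.

Three questions remain. The first is which models allow these rates in polynomial time. The second is exact graph recovery, since Remark 2 bounds the number of errors but does not replace the entrywise guarantees available under irrepresentability. The third is the optimal price of an unknown informative set, which we have not tried to determine; see Chakraborty and Maity (2026) for that question in other models.

## Supporting Information

### S1 Proof of Lemma 1

Part (a) follows from the definition.

For (b), let $n_{\Sigma,\Sigma'}(x)$ count the indices with $|\log\lambda_i|>x$. On the intersection of a subspace where $\Sigma'\preceq e^x\Sigma$ and one where $\Sigma''\preceq e^x\Sigma'$, we have $\Sigma''\preceq e^{2x}\Sigma$. The same holds for lower bounds. The Courant–Fischer theorem thus gives
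$$n_{\Sigma,\Sigma''}(2x)\le n_{\Sigma,\Sigma'}(x)+n_{\Sigma',\Sigma''}(x).$$
Integrate against $d\tanh^2(x/2)$, and use $\rho^2=\sum_i\tanh^2(\frac12\log\lambda_i)$ and $\tanh2x\le2\tanh x$ for $x\ge0$.

For (c), the eigenvalues of $\Omega^{-1}\Omega'$ split into $p/p_m$ groups, each a multiple of the spectrum of $\Omega_m^{-1}\Omega_m'$.

For (d), put $S=\Omega+\Omega'$. Then $\Omega-\Omega'=S^{1/2}BS^{1/2}$ with $\|B\|_F=\rho$, which gives the first claim. For the second, let $S_0$ be the diagonal of $S$. Since $\|R\|,\|R'\|\le\bar s$, the matrix $V=S^{1/2}S_0^{-1/2}$ has unit columns and $\|V\|^2\le\bar s$. Hence $E=V^\top BV$ satisfies
$$\|E\|_F\le\bar s\rho,\qquad\sum_iE_{ii}^2\le\|BV\|_F^2\le\bar s\rho^2 .$$
The entries of $2S_0^{-1/2}\Omega S_0^{-1/2}$ are $R_{ij}\{(1+E_{ii})(1+E_{jj})\}^{1/2}$, and they differ from $R_{ij}$ by at most $|R_{ij}|\max(|E_{ii}|,|E_{jj}|)$. This matrix is therefore within Frobenius distance $\sqrt2\bar s\rho$ of $R$. The same holds for $\Omega'$, and the two rescaled matrices differ by $2E$. Finally, $2+2\sqrt2<5$. ∎

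### S2 Proof of Theorem 1

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): $m\ge a$ real polynomials of degree at most $d$ in $a$ variables realize at most $(8edm/a)^a$ sign vectors in $\{-1,0,1\}^m$. In particular, the number is at most $(8edm)^a$ for every $m\ge1$.

**Lemma S1.** *Let $\epsilon\le1\le L$. An $(a,d)$-rational set of $D\times D$ matrices with entries in $[-L,L]$ contains a Frobenius $\epsilon$-net of log-cardinality at most $Ca\log(2dDL/\epsilon)$.*

*Proof.* Apply Warren's bound to $f$ and the polynomials $F_{il}-\tau f$, where $\tau$ runs over a grid of spacing $\epsilon/D$ covering $[-L,L]$. Two members with the same sign vector differ by at most $\epsilon/D$ in each entry. Keep one member for each sign vector that occurs. ∎

By rotation invariance we may take $\Xi=\Sigma^{1/2}$. Suppose first that $\Sigma$ lies in the chosen dense subset of $\mathcal M_j$. For a competitor $\Sigma'$, put $\rho=\rho(\Sigma,\Sigma')$, $A=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and
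$$\widetilde H=\Sigma^{1/2}H\Sigma^{1/2}=(A-I)(A+I)^{-2}.$$
Then $\|\widetilde H\|\le1$ and $\|\widetilde H\|_F\le\rho$. Since $\operatorname{tr}\{H(\Sigma'-\Sigma)\}=\rho^2$,
$$\Psi(\Sigma,\Sigma')=2\{(Z+e)^\top\widetilde H(Z+e)-\operatorname{tr}\widetilde H\}-\rho^2. \tag{5}$$

As $\Sigma'$ ranges over $\mathcal M_{j'}$, the matrices $\widetilde H$ form a bounded $(a_{j'},2Dd_{j'})$-rational set, even when $\mathcal M_{j'}$ is unbounded. By Lemma S1, this set contains a $D^{-1}$-net $\mathcal H_{j'}$ with $\log|\mathcal H_{j'}|\le Ca_{j'}\log(2d_{j'}D)$.

For fixed $H_0\in\mathcal H_{j'}$, each of the standard Gaussian bounds
$$Z^\top H_0Z-\operatorname{tr}H_0\le2\|H_0\|_F\sqrt x+2x,\qquad\|H_0Z\|\le\|H_0\|_F+\sqrt{2x}$$
fails with probability at most $\exp(-x)$. Take $x=\log|\mathcal H_{j'}|+w_{j'}+u$ and sum over all net points and all $j'$. Require also that $\|Z\|^2\le2D+3u$. The resulting event has probability at least $1-3\exp(-u)$.

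On this event, replacing $\widetilde H$ by its net point changes either left side by at most $3+3u$ and $\sqrt{2+3u}$, respectively. Hence, for all $j'$ and $\Sigma'\in\mathcal M_{j'}$, with $v=\operatorname{pen}_{j'}+u$,
$$Z^\top\widetilde HZ-\operatorname{tr}\widetilde H\le C(\rho\sqrt v+v),\qquad\|\widetilde HZ\|\le\rho+C\sqrt v .$$
Expanding (5) and applying Young's inequality gives, for an absolute constant $C_0$,
$$\Psi(\Sigma,\Sigma')\le-\rho^2/2+C_0(\operatorname{pen}_{j'}+u+\|e\|^2). \tag{6}$$

Put $R=C_0(\operatorname{pen}_j+u+\|e\|^2)$. By (6), $\Upsilon(j,\Sigma)\le R$. Now use $(j,\Sigma)$ as a competitor in (1) at the selected pair $(\hat j,\widehat\Sigma)$. Antisymmetry and (6) give
$$R+1\ge\Upsilon(\hat j,\widehat\Sigma)\ge\rho^2(\Sigma,\widehat\Sigma)/2-R,$$
which proves the claim.

For general $\Sigma$, choose $\Sigma_1$ in the dense subset with $\|\Sigma_1^{-1/2}\Sigma^{1/2}-I\|\le1/D$ and $\rho(\Sigma,\Sigma_1)\le1$. Then $X=\Sigma_1^{1/2}(Z+e_1)$ with $\|e_1\|\le2\|e\|+\|Z\|/D$. Apply the first case and Lemma 1(b). ∎

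### S3 Proof of Lemma 2

Put $q=4r$. If $q\ge D$, take $U=\mathbb R^D$. Otherwise we proceed in three parts.

**Part 1: a polynomial varies slowly in the directions of the data.** Let $\varphi\ne0$ be a real polynomial on $\mathbb R^q$ of degree at most $\nu$, where $\nu\ge1$. Let $\mathbb B$ be a closed ball centered at zero, and let $y,y'$ be independent Gaussian vectors with the same law. We claim that, with probability at least $1-\epsilon$,
$$\max_{v\in\mathbb B}|\langle\nabla\varphi(y+v),y'\rangle|\le\Gamma\max_{v\in\mathbb B}|\varphi(y+v)|,\qquad\Gamma=C(\nu/\epsilon)^2. \tag{7}$$

Fix $y,y'$ and put $y_\alpha=y\cos\alpha+y'\sin\alpha$. The function $\Phi(\alpha)=\varphi(y_\alpha+\cdot)$ takes nonzero values in the complex Banach space $C(\mathbb B)$. It equals $z^{-\nu}\widetilde\Phi(z)$ at $z=\exp(i\alpha)$, where $\widetilde\Phi$ is a $C(\mathbb B)$-valued polynomial of degree at most $2\nu$.

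The function $\psi=\log\|\widetilde\Phi\|$ is subharmonic on $\mathbb C$ and is at most $2\nu\log^+|z|+O(1)$. By the Riesz–Hadamard representation (Hayman and Kennedy, 1976, Chapter 4), there is a positive measure $\sigma$ of mass at most $2\nu$ such that
$$\psi(z)-\psi(z_0)=\int\log\frac{|z-\zeta|}{|z_0-\zeta|}\,d\sigma(\zeta)\qquad\text{whenever }\psi(z_0)>-\infty .$$
Since $\log(1+x)\le\sqrt x$, for $|z_0|=1$ we obtain
$$\max_{|z-z_0|\le\tau}\psi(z)-\psi(z_0)\le\sqrt\tau\int|z_0-\zeta|^{-1/2}\,d\sigma(\zeta).$$
The average of $|z_0-\zeta|^{-1/2}$ over the unit circle is bounded uniformly in $\zeta$. Take $\tau=c(\epsilon/\nu)^2$. By Markov's inequality, the right side is at most 1 outside a fraction $\epsilon$ of the circle. At the remaining points, Cauchy's estimate gives
$$\|\Phi'(\alpha)\|\le(\nu+3/\tau)\|\Phi(\alpha)\| .$$
For every $\alpha$, the pair $(y_\alpha,\partial_\alpha y_\alpha)$ has the law of $(y,y')$. Averaging over $\alpha$ proves (7).

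**Part 2: one direction of moderate variance in a given subspace.** Fix a $q$-dimensional subspace $E$ with orthonormal basis $O\in\mathbb R^{D\times q}$. Put $y=O^\top Y$ and $S=O^\top AO$. With $F/f$ the parametrization of $\mathcal M$, define
$$\mathcal Y=\{O^\top F(\theta)Ov:\ \theta\in\mathbb R^r,\ v\text{ has at most }r\text{ nonzero entries}\}.$$
This is a union of at most $2^q$ images of polynomial maps in $q/2$ variables, of degree at most $d+1$.

Requiring a polynomial of degree at most $\nu$ to vanish on $\mathcal Y$ imposes at most $2^q(3\nu d)^{q/2}=(12\nu d)^{q/2}$ linear conditions. There are $\binom{\nu+q}q\ge(\nu/q)^q$ coefficients. With $\nu=13dq^2$, some nonzero polynomial $\varphi$ therefore vanishes on $\mathcal Y$. It depends only on the model and on $E$.

Next we show that $y$ is near $\mathcal Y$. Choose $J\subset[q]$ of size $r$ to maximize $\det S_{JJ}$, as in the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). For $i\notin J$, let $S'$ be the principal submatrix on $J\cup\{i\}$. By maximality and Cramer's rule, $(S'^{-1})_{ii}$ is the largest diagonal entry of $S'^{-1}$. By interlacing, $\lambda_{\min}(S')\le2$. Hence
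$$S_{ii}-S_{iJ}S_{JJ}^{-1}S_{Ji}=1/(S'^{-1})_{ii}\le2(r+1)\le q .$$
The vector $S_{\cdot J}S_{JJ}^{-1}y_J$ lies in $\mathcal Y$. Since $\operatorname{Cov}(y)\preceq2S$, its mean squared distance from $y$ is at most $2q^2$.

Let $\mathbb B$ have radius $R=q\sqrt{2/\epsilon}$. With probability at least $1-\epsilon$, the ball $y+\mathbb B$ contains a zero of $\varphi$. In that case the mean value theorem gives
$$\max_{y+\mathbb B}\|\nabla\varphi\|\ge\frac1{2R}\max_{y+\mathbb B}|\varphi|>0 .$$
Let $g(y)$ be the unit vector along a largest gradient in this ball, selected measurably. If (7) also holds, then $|\langle g,y'\rangle|\le2R\Gamma$.

Given $y$, the variable $\langle g,y'\rangle$ is Gaussian with variance at least $g^\top Sg/2$. If this variance exceeds $(4R\Gamma)^2$, the last inequality fails with conditional probability at least $1/2$. Therefore, with probability at least $1-3\epsilon$, the unit vector $u_E=Og\in E$ satisfies
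$$u_E^\top Au_E\le32R^2\Gamma^2. \tag{8}$$
The copy $y'$ is used only in the analysis.

**Part 3: combining subspaces.** Put $\gamma=(128D^5)^{-1}$. For $q$-dimensional subspaces $V$ and $E$, let $\chi(V,E)$ be the minimum of $\|P_Vu\|^2$ over unit vectors $u\in E$. We claim that there are fixed subspaces $E_1,\dots,E_m$, with $m\le CD^3$, such that
$$\max_i\chi(V,E_i)\ge\gamma\qquad\text{for every }V. \tag{9}$$

Fix $V$, and use coordinates in which it is spanned by the first $q$ axes. Let $E$ be the range of a standard Gaussian $D\times q$ matrix $Z$, with top $q\times q$ block $Z_1$. Then $\chi(V,E)\ge\sigma_{\min}^2(Z_1)/\|Z\|_F^2$.

The distance from a column of $Z_1$ to the span of the others is distributed as $|N(0,1)|$. With probability at least $3/4$ all these distances exceed $1/(4q)$, and then $\sigma_{\min}^2(Z_1)\ge1/(16q^3)$. Also $\|Z\|_F^2\le4Dq$ with probability at least $3/4$. So $\chi(V,E)\ge2\gamma$ with probability at least $1/2$.

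The function $\chi$ is 1-Lipschitz in $P_V$, and the rank-$q$ projections have an operator-norm $\gamma$-net of size at most $(3/\gamma)^{D^2}$. Drawing $m$ independent subspaces with $2^{-m}(3/\gamma)^{D^2}<1$ proves (9).

Apply Part 2 to each $E_i$ with $\epsilon=\delta/(3m)$. Put $B=\sum_iu_{E_i}u_{E_i}^\top$, and let $U$ be spanned by $q$ eigenvectors of $B$ with the smallest eigenvalues. By (9), $\operatorname{tr}(P_UB)\ge\gamma$. The $q$-th smallest eigenvalue is thus at least $\gamma/q$, so $B\succeq(\gamma/q)(I-P_U)$. With probability at least $1-\delta$, (8) holds for all $i$, and then
$$\operatorname{tr}\{(I-P_U)A\}\le\frac q\gamma\operatorname{tr}(BA)\le\frac{32qmR^2\Gamma^2}\gamma\le(2dD/\delta)^{C_1}.\qquad∎$$

### S4 Proof of Lemma 3

Put $\beta=1/64$ and $c_{jt}=\operatorname{cost}(\mu_t,V_{jt})$. With $P=P_{V_{jt}}$ and $v=(I-P)\mu_t$, define
$$g_{jt}=\operatorname{dist}^2(z_t,V_{jt})+7\dim V_{jt}-\|\xi_t\|^2=\|v\|^2+2\langle v,\xi_t\rangle-\|P\xi_t\|^2+7\dim V_{jt}.$$
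The subtracted term $\|\xi_t\|^2$ does not depend on $j$, so $\pi_t(j)\propto\exp(-\beta\sum_{i<t}g_{ji})$.

Conditionally on $\mu_t$, the Cauchy–Schwarz inequality and $\operatorname{Cov}(\xi_t)\preceq4I$ give
$$\mathbb E\exp\{-4\beta\langle v,\xi_t\rangle+2\beta\|P\xi_t\|^2\}\le\exp(64\beta^2\|v\|^2)\,2^{\dim V_{jt}/4}.$$
Since $64\beta^2=\beta$ and $\frac14\log2<13\beta$, it follows that
$$\mathbb E\exp\{\beta(c_{jt}-2g_{jt})\}\le1. \tag{10}$$

Let $F_t$, $S_t$ and $S_t'$ be the $\pi_t$-averages of $e^{-\beta g_{jt}}$, $e^{-\beta c_{jt}}$ and $e^{\beta(c_{jt}-2g_{jt})}$, respectively. By Cauchy–Schwarz, $F_t^2\le S_tS_t'$. As $\pi_t$ is independent of $(\mu_t,\xi_t)$, (10) gives $\mathbb E\log S_t'\le0$.

The product $\prod_tF_t$ telescopes to $|\mathcal N|^{-1}\sum_j\exp(-\beta\sum_tg_{jt})$, and $\mathbb Eg_{jt}\le7\mathbb Ec_{jt}$. Therefore
$$\sum_t\mathbb E\log(1/S_t)\le-2\sum_t\mathbb E\log F_t\le2\log|\mathcal N|+14\beta\min_j\sum_t\mathbb Ec_{jt}. \tag{11}$$

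The set $\{j:c_{jt}\le64\log(2/S_t)\}$ has $\pi_t$-mass at least $S_t/2$, because its complement contributes at most $S_t/2$ to $S_t$. The first $l$ for which $j_{tl}$ lies in this set therefore has conditional mean at most $2/S_t$. By Jensen's inequality, the $t$-th expectation in the lemma is at most $65\,\mathbb E\log(2/S_t)$. Sum over $t$ and use (11). ∎

### S5 Proof of Theorem 2

Write $\ell=\log(2dDT/\delta)$ and $A_t=\widehat\Sigma_t^{-1/2}\Sigma_t\widehat\Sigma_t^{-1/2}$.

**First fold.** By Theorem 1 and (4), with probability at least $1-C\delta$,
$$\sum_t\rho^2(A_t,I)\le R_0:=C(a\ell+T\eta^2).$$
Condition on such a first fold. Let $\Pi_t$ project onto the eigenvectors of $A_t$ with eigenvalues above 2, and let $r_t$ be its rank. Considering the eigenvalues one at a time gives
$$r_t\le\|(I-\Pi_t)A_t^{1/2}-I\|_F^2\le9\rho^2(A_t,I). \tag{12}$$
From now on consider the run with $r=a+\sum_tr_t\le CR_0$.

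**Second fold.** By Lemma 2, with probability at least $1-\delta$,
$$\sum_t\operatorname{tr}[\{I-(P_U)_{tt}\}A_t]\le L .$$
Condition on such a second fold. Since $Q_t\preceq2\{I-(P_U)_{tt}\}$,
$$\sum_t\operatorname{tr}(Q_tA_tQ_t)\le2L,\qquad\sum_t\dim U_t\le2\operatorname{tr}P_U\le8r .$$
Hence some $j^*\in\mathcal N$ is within distance 1 of $\oplus_tQ_tA_tQ_t$. Lemma S1 gives $\log|\mathcal N|\le Ca\ell$.

The matrix $Q_tA_tQ_t$ has at most $r_t$ eigenvalues above 2, so Weyl's inequality gives $\dim V_{j^*t}\le r_t$. Its compression to $V_{j^*t}^\perp$ has norm at most 4.

**Third fold.** Write $y_t=y_t^{(3)}$ and $m_t=\mathbb E(y_t\mid\Pi_ty_t)$. The Gaussian vectors $m_t$ and $y_t-m_t$ are independent. Moreover,
$$(I-\Pi_t)y_t=(m_t-\Pi_ty_t)+(y_t-m_t)$$
is a sum of independent terms and has covariance at most $4I$. Each term therefore has covariance at most $4I$. The covariance of the first term has rank at most $r_t$, so $\mathbb E\|m_t-\Pi_ty_t\|^2\le4r_t$.

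Apply Lemma 3 with $\mu_t=Q_tm_t$ and $\xi_t=Q_t(y_t-m_t)$. The covariance of $\mu_t$ has rank at most $r_t$ and is at most $2Q_tA_tQ_t$. Thus $\mathbb E\operatorname{cost}(\mu_t,V_{j^*t})\le9r_t$. For every subspace $V$,
$$\operatorname{cost}(\Pi_ty_t,U_t+V)\le2\|m_t-\Pi_ty_t\|^2+2\operatorname{cost}(\mu_t,V)+\dim U_t .$$
With $\phi_t(v)=\min_l\{\operatorname{cost}(v,W_{tl})+\log l\}$, Lemma 3 now yields
$$\sum_t\mathbb E\phi_t(\Pi_ty_t)\le C(R_0+T).$$
We may therefore fix an index $t$, depending only on the first two folds and the true parameters, such that
$$\mathbb E\phi_t(\Pi_ty_t)+\rho^2(A_t,I)+\eta^2\le R_1:=C(a\ell/T+\eta^2+1). \tag{13}$$

**Transfer of the list to the target.** Put $x=\widehat\Sigma_t^{-1/2}G_t^{-1}X$. Then $\operatorname{Cov}(x)\approx_\eta A_t$, so
$$\operatorname{Cov}(x)\preceq2A_t\preceq4\operatorname{Cov}(y_t).$$
Let $\zeta$ be an independent Gaussian vector with covariance $\operatorname{Cov}(y_t)-\operatorname{Cov}(x)/4$. The two vectors $x/2\pm\zeta$ sum to $x$, and each has the law of $y_t$. Like $y_t$, each is independent of the list $(W_{tl})_l$.

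Apply (13) and Markov's inequality to both vectors. With probability at least $1-2\delta$, there are $l,l'$ such that $W=W_{tl}+W_{tl'}$ satisfies
$$\operatorname{cost}(\Pi_tx,W)+\log(ll')\le4R_1/\delta. \tag{14}$$

By (4), write $x=A_t^{1/2}(Z+e_1)$, where $\operatorname{Cov}(Z+e_1)\preceq2I$. Then
$$e_2:=x-\Pi_tx-Z=\{(I-\Pi_t)A_t^{1/2}-I\}(Z+e_1)+e_1$$
has $\mathbb E\|e_2\|^2\le CR_1$, by (12). Put $\Lambda=\mathbb E\|x\|^2/\delta$. With probability at least $1-2\delta$, both $\|e_2\|^2\le CR_1/\delta$ and $\|x\|^2\le\Lambda$ hold.

**Target estimation.** Condition on all auxiliary data and all lists. For each fixed pair $(l,l')$, put $W=W_{tl}+W_{tl'}$ and
$$\Xi=G_t\widehat\Sigma_t^{1/2}(I+\Lambda P_W)^{1/2}.$$
The matrix $\Xi\Xi^\top$ belongs to the corresponding model (2), which is $(b+1,2d+1)$-rational. We have $X=\Xi(Z+e)$, where
$$e=-P_WZ+(I-P_W)(\Pi_tx+e_2)+(1+\Lambda)^{-1/2}P_Wx .$$

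Take $u=\log(1/\delta)+2\log(ll')$. By a union bound, the conclusion of Theorem 1 and the inequality $\|P_WZ\|^2\le2\dim W+3u$ hold for all pairs simultaneously, with probability at least $1-C\delta$. In particular, they hold for the data-dependent pair in (14). For that pair $\|e\|^2\le C(R_1/\delta+\ell)$, and so
$$\rho^2(\Xi\Xi^\top,\widehat\Sigma)\le C(b\ell+R_1/\delta).$$
By Lemma 1(a,b),
$$\rho^2\{\operatorname{Cov}(X),\Xi\Xi^\top\}\le C\{\eta^2+\rho^2(A_t,I)+\dim W\}\le CR_1/\delta .$$
One more use of Lemma 1(b) proves the bound. Enlarging the collection changes only the weight in this application of Theorem 1, which proves the last assertion. ∎

### S6 Proof of Theorem 3

Let $X$ stack the target sample, so that $D=np$. We may assume $s,s'\le p^2$. For each triple $(\mathcal A,s,s')$ with $n_k\ge3n$ on $\mathcal A$, we construct a collection of models.

If $\mathcal A=\emptyset$, use the single model of all matrices $I_n\otimes(B^\top\Theta B)^{-1}$, where $\Theta=\bigotimes_m\Theta_m$ and $B=\bigotimes_mB_m$ are as in Condition 2. It has $2(s+s')$ parameters.

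If $\mathcal A\ne\emptyset$, divide each domain $k\in\mathcal A$ into $\lfloor n_k/(3n)\rfloor$ triples of blocks of size $n$. This gives $T\ge\max\{|\mathcal A|,N_{\mathcal A}/(6n)\}$ triples. For a triple $t$ from domain $k$, put
$$\Sigma_t=I_n\otimes(B^{(k)\top}\Theta B^{(k)})^{-1},\qquad G_t=I_n\otimes\{(B^{(0)})^{-1}B^{(k)}\}.$$
By Section 2.2, these matrices range over rational sets with $a=2s+2|\mathcal A|s'$, $b=4s'+1$ and $d\le(pn_+)^C$. Condition 2 implies Condition 1 with $\eta^2=nph^2$, and
$$a/T+b\le C\{ns/(N_{\mathcal A}+n)+s'+1\}.$$
Run Steps 1 to 3 to obtain the models (2).

Merge all these collections, adding to their weights
$$w=\log\Big\{(K+1)\binom K{|\mathcal A|}\Big\}+2\log(p^2+1),$$
and apply (1). Theorem 2, or Theorem 1 and (4) when $\mathcal A=\emptyset$, gives $\rho^2(I_n\otimes\Omega^{-1},\widehat\Sigma)\le np\varepsilon$ with probability at least $1-C\delta$.

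Choose $\widehat\Omega\in\mathcal C$ to minimize $\rho^2(I_n\otimes\widehat\Omega^{-1},\widehat\Sigma)$ to within 1. By Lemma 1(a,b), $n\rho^2(\Omega,\widehat\Omega)\le8np\varepsilon+4$. Enlarging the constant in $\varepsilon$ completes the proof. ∎

### S7 Proof of Theorem 4

It suffices to prove the two terms separately. Let $(u,n')$ be $(\lfloor s/4\rfloor,N+n)$ for the first term and $(s',n)$ for the second. We vary only a mode of dimension $\bar p$, and set all other factors to the identity.

Put $v=\lfloor\bar p/2\rfloor$. Consider the zero-one matrices $E$ that have exactly $u$ ones, all in the upper right $v\times v$ block. By the Chernoff bound for hypergeometric variables, at least half of them have all row and column sums at most $C(u/\bar p+\log\bar p)$. The same quantity then bounds $\|E\|$.

Any one matrix shares at least half of its ones with at most $2^u\binom{v^2}{\lfloor u/2\rfloor}$ of these matrices. Greedy selection therefore gives a family obeying the norm bound, with $\|E-E'\|_F^2\ge u$ for distinct members, of size at least
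$$2^{-u-1}\{(v^2-u)/u\}^{u/2}\ge\exp(cu\log\bar p).$$

Put $\mu^2=c_0\bar p\log\bar p/(n'p)$. For small $c_0$, the hypotheses give $\|\mu E\|\le1/4$. For the first term, give every domain the precision factor $I+\mu(E+E^\top)$. For the second, give the auxiliary domains the factor $I$ and the target the factor $(I+\mu E)^\top(I+\mu E)$. Both choices satisfy Condition 2.

In both cases, the eigenvalues of the target factor are bounded away from zero and infinity, and its upper right block is that of $\mu E$. By Lemma 1(d), distinct target precision matrices satisfy
$$\rho^2\ge c(p/\bar p)\mu^2u=cc_0u\log\bar p/n' .$$
The KL divergence of the law of all the data from the law with identity covariances is at most $Cn'(p/\bar p)\mu^2u=Cc_0u\log\bar p$. For small $c_0$, Fano's inequality shows that every test among these configurations errs with probability at least $1/2$ under one of them. Lemma 1(b) converts this into the stated bound. ∎
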